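# A Kraft Inequality for Group Fairness in Adversarial Online Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A platform repeatedly chooses one combinatorial action for $L$ demographic groups and owes each group a minimum average reward. We let an adaptive adversary choose the rewards in $[0,1]$ and assume only that some fixed lottery meets all thresholds in hindsight. Meeting them online is then impossible in general. We ask which profiles $\theta$ can be guaranteed, meaning that for every $k$ at once, the $k$ worst-off groups receive on average a fraction $\theta_k$ of their thresholds.

For a common threshold $\tau\le 1/2$, we answer this up to an absolute constant factor, in the worst case over problems that have a no-regret algorithm. A nondecreasing profile can be guaranteed if and only if the $\lceil 1/\tau\rceil$ largest of the numbers $(L/k)\theta_k$, for $k=1,2,4,\dots,L$, have a bounded sum. When $\tau=o(1/\log L)$ and the profile concerns ranks $1\ll k\ll L$, we determine the whole frontier between fairness and total reward up to a factor $1+o(1)$. Our algorithm uses a single-group online approximation oracle as a black box, under full or bandit feedback, and its guarantees scale with the oracle's approximation factor.

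## 1 Introduction

Digital marketplaces often show one ranking, assortment or route to users with different preferences. A natural way to protect minorities is to give each demographic group a threshold and to maximize total engagement, or *market share*, subject to every group reaching its threshold.

[Golrezaei *et al.*, 2024] reduced this problem to online optimization for a single group, even when the single-group problem can only be approximated. They assume that each group's expected reward function never changes, and they leave open the case of an adversary who may choose arbitrary functions.

Their guarantee cannot survive in that case. Suppose that during the first half of the horizon each action serves a different group. During the second half, the adversary rewards every group except the one that was served least. In hindsight one action would have satisfied everybody, yet that group receives at most $1/L$ of its threshold.

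This example harms only one group. It does not say whether a platform can protect 99% of the groups, whether it can protect the remaining 1% at the same time, or what either promise costs in market share. We study these questions together by asking for a guarantee at every rank of the sorted outcome.

The answer resembles Kraft's inequality for prefix codes. Promising a fraction $\theta_k$ to the $k$ worst-off groups has a price of order $(L/k)\theta_k$. When thresholds are small, the prices of promises at different scales of $k$ add up, and the platform has one unit to spend.

### 1.1 Problem Formulation and Examples

Let $\mathcal C$ be a finite, possibly exponentially large, set of actions. Let $\mathcal F$ be a class of nonnegative functions on $\mathcal C$ that is closed under nonnegative linear combinations. The learner knows the horizon $T$ and thresholds $\tau^1,\dots,\tau^L\in(0,1]$. We write $\tau=\min_i\tau^i$, and call the threshold *common* if all $\tau^i$ are equal.

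In round $t$, an adversary who has seen $x_1,\dots,x_{t-1}$ chooses functions $f_t^1,\dots,f_t^L\in\mathcal F$ with values in $[0,1]$. The learner simultaneously chooses $x_t\in\mathcal C$. It then observes the functions (**full information**) or only the values $f_t^i(x_t)$ (**bandit information**).

For a lottery $P\in\Delta(\mathcal C)$, write $f(P)=\mathbb E_{x\sim P}f(x)$. The benchmark is
$$
\mathrm{OPT}=\max_{P\in\Delta(\mathcal C)}\ \frac1T\sum_{t,i}f_t^i(P)\quad\text{s.t.}\quad \frac1T\sum_t f_t^i(P)\ge\tau^i\quad\forall i\in[L].\tag{1}
$$
The realized sequence is *feasible* if (1) has a feasible point. The learner's market share and the *level* of group $i$ are
$$
W=\frac1T\sum_{t,i}f_t^i(x_t),\qquad r^i=\frac{1}{\tau^iT}\sum_t f_t^i(x_t).
$$
Sort the levels as $r_{(1)}\le\dots\le r_{(L)}$, and let $A_k=\frac1k\sum_{j\le k}r_{(j)}$.

**Definition 1** (Securing a profile). *Let $\beta\in[0,1]$ and $\theta\in\mathbb R_{\ge0}^L$. A learner* secures *$(\beta,\theta)$ if, against every adversary, with probability $1-o(1)$ either the sequence is infeasible or*
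$$
W\ge\beta\cdot\mathrm{OPT}-o(1)\qquad\text{and}\qquad A_k\ge\theta_k-o(1)\quad\forall k\in[L].
$$
*Here $o(1)$ vanishes as $T\to\infty$, uniformly over adversaries. The learner* weakly secures *$(\beta,\theta)$ if the same holds with $r_{(k)}$ in place of $A_k$.*

We measure the price of a profile in two ways. Let $\mathcal K$ consist of $L$ and the powers of two in $[L]$. The *Kraft sum* is
$$
\kappa_\tau(\theta)=\text{the sum of the }\lceil1/\tau\rceil\text{ largest terms among }\tfrac Lk\,\theta_k,\ k\in\mathcal K,\tag{2}
$$
or the sum of all the terms if there are fewer.

Call $w:[0,\infty)\to[0,\infty)$ *admissible* for $\theta$ if it is convex and nonincreasing, and $w(\theta_k)\ge L/k$ whenever $\theta_k>0$. The *Kraft area* is
$$
K(\theta)=\inf\Big\{\int_0^\infty w(r)\,dr\ :\ w\text{ admissible for }\theta\Big\}.\tag{3}
$$

**Running examples.**

**Example 1** (Path problems). *The actions are the source–sink paths of a directed acyclic multigraph. Each group's reward is a sum of nonnegative edge rewards. All our lower bounds use path problems of size polynomial in $L$.*

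**Example 2** (Submodular maximization). *The actions are the assortments of a given size, and each $f_t^i$ is monotone submodular.*

### 1.2 Our Contributions

- **All profiles, up to a constant.** With a $\gamma$-approximate oracle, our algorithm secures any nondecreasing profile with $\beta+6\kappa_\tau(\theta)\le\gamma$. For every $L$ and every common threshold $\tau\le1/2$, the condition $\kappa_\tau(\theta)=O(1)$ is necessary on path problems (Theorem 1).

- **The sharp frontier.** The condition $\beta+K(\theta)<\gamma$ is always sufficient. On path problems, where $\gamma=1$, the condition $\beta+K(\theta)\le1+o(1)$ is necessary for a common threshold $\tau=o(1/\log L)$ and ranks $1\ll k\ll L$ (Theorem 2).

- **Fairness at different ranks conflicts.** For any one $k$, an oracle with $\gamma=1$ secures $A_k\ge k/(2L)$. For a common $\tau\le1/2$, the best $c$ for which $A_k\ge ck/L$ can be secured for all $k$ together is $\Theta(\max\{\tau,1/\log L\})$ (Corollary 1).

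- **The typical group.** For any one bounded, Lipschitz, nondecreasing concave utility, the learner can do as well as if the levels were exponentially distributed with mean $\gamma-\beta$. For $\gamma=1$, this is optimal in the limit of many groups and small thresholds (Theorem 3).

## 2 Related Work

[Mannor *et al.*, 2009] showed that the best constrained reward in hindsight is unattainable against an adversary. [Castiglioni *et al.*, 2022] obtain a fraction of it when some strategy is strictly feasible in every round, and [Stradi *et al.*, 2026] adapt to how adversarial the constraints are. We assume feasibility only on average over the horizon. For packing constraints, logarithmic competitive ratios are known [Immorlica *et al.*, 2019; Kesselheim and Singla, 2020]. A learner can always respect a packing constraint by stopping, and fairness thresholds offer no such option.

Another line of work maximizes one concave function of the cumulative rewards. Vanishing regret is impossible [Si Salem *et al.*, 2022], but [Sinha *et al.*, 2023] obtain a constant approximation for $\alpha$-fairness with $\alpha<1$. They feed an online learner weights that decrease with cumulative reward. Such weights go back to online matching [Mehta *et al.*, 2007; Devanur and Jain, 2012], and our Lemma 2 uses the same potential argument. Theorem 3 adapts that argument and the triangular instance of [Karp *et al.*, 1990]. The moving-average weights in Lemma 3 are those of the proportional-fair scheduler [Kushner and Whiting, 2004].

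Guarantees on all prefixes of a sorted allocation appear in [Goel *et al.*, 2005]. For online fractional allocation, [Banerjee *et al.*, 2026] prove that water-filling is minimax optimal for a large class of objectives simultaneously. Corollary 1 shows that, for small thresholds, no learner in our model is simultaneously optimal even up to a constant.

Logarithmic losses are also known when a budget must be spread over public goods or candidates that arrive online [Banerjee *et al.*, 2022; Do *et al.*, 2022]. In our model there is no budget across rounds, and each group's target is known in advance. To our knowledge, the characterizations in Theorems 1 and 2 and the construction in Section 4.2 are new.

## 3 Our Algorithm and Theoretical Guarantees

We use a high-probability form of the oracle of [Golrezaei *et al.*, 2024].

**Definition 2** ($\gamma$-no-regret oracle). *Let $\gamma\in(0,1]$. An online algorithm $\mathcal Z$ is a $\gamma$-no-regret oracle if there is $R(T)=o(T)$ such that, against any adaptively chosen $[0,1]$-valued $g_1,\dots,g_T\in\mathcal F$, with probability $1-o(1)$,*
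$$
\sum_t g_t(x_t)\ge\gamma\max_{x\in\mathcal C}\sum_t g_t(x)-R(T).
$$
*The oracle observes $g_t$ under full information and $g_t(x_t)$ under bandit information.*

**Remark 1.** Example 1 has efficient oracles with $\gamma=1$ under full information [Takimoto and Warmuth, 2003] and bandit information [György *et al.*, 2007]. Example 2 has one with $\gamma=1-1/e$ under full information [Streeter and Golovin, 2008].

The algorithm divides the rounds among three copies of the oracle. One pursues market share, one favors groups with a low cumulative reward, and one favors groups with a low recent reward. Set
$$
\delta=\frac{R(T)}T+\sqrt{\frac{\ln(|\mathcal C|T)}T},\qquad \xi=\delta^{1/4},
$$
and assume that $T\ge4$ is large enough for $\xi\le1$.

> **Algorithm 1** (Priority algorithm)
>
> **Input:** Copies $\mathcal Z_0,\mathcal Z_1,\mathcal Z_2$ of the oracle, shares $\alpha_0,\alpha_1,\alpha_2\ge0$ with sum at most $\gamma$, and a nonincreasing $w:[0,\infty)\to[0,\infty)$.
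>
> Initialize $r_0^i=0$ and $a_0^i=\xi$ for all $i$. For $t=1,\dots,T$:
>
> 1. Draw $j\in\{0,1,2\}$, with $\Pr[j=1]=\alpha_1/\gamma$ and $\Pr[j=2]=\alpha_2/\gamma$.
> 2. Play the action $x_t$ proposed by $\mathcal Z_j$.
> 3. Give $\mathcal Z_j$ the function $g_t^j$, or its value at $x_t$, where
> $$g_t^0=\frac1L\sum_i f_t^i,\qquad g_t^1=\frac1L\sum_i\frac{\tau\,w(r_{t-1}^i)}{\tau^i\,w(0)}f_t^i,\qquad g_t^2=\frac1L\sum_i\frac{\xi}{a_{t-1}^i}f_t^i .$$
> 4. For every $i$, update
> $$r_t^i=r_{t-1}^i+\frac{f_t^i(x_t)}{\tau^iT},\qquad a_t^i=a_{t-1}^i+\frac{f_t^i(x_t)+\xi-a_{t-1}^i}{\sqrt T}.$$

If $w\equiv0$, take $g_t^1=0$. Since $\xi\le a_t^i\le1+\xi$, each $g_t^j$ belongs to $\mathcal F$ and has values in $[0,1]$. The algorithm makes one oracle call per round.

In the three theorems below, part (a) holds for arbitrary thresholds and any $\gamma$-no-regret oracle, under the oracle's feedback model. Part (b) holds even for learners with full information and unlimited computation.

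**Theorem 1** (Kraft inequality). *There is an absolute constant $C$ such that the following holds for every $L$ and every nondecreasing $\theta$.*

*(a) If $\beta+6\kappa_\tau(\theta)\le\gamma$, then Algorithm 1 with suitable inputs secures $(\beta,\theta)$.*

*(b) If the threshold $\tau\le1/2$ is common and $\kappa_\tau(\theta)>C$, then on some path problem no learner even weakly secures $(0,\theta)$.*

**Theorem 2** (Sharp frontier).

*(a) If $w$ is admissible for $\theta$ and $\beta+\int_0^\infty w\le\gamma$, then Algorithm 1 with suitable shares secures $(\beta,\theta)$. In particular, $\beta+K(\theta)<\gamma$ suffices.*

*(b) For every $\varepsilon>0$ there is $\eta_0>0$ with the following property. Suppose that the threshold $\tau\le\eta_0/\ln L$ is common, and that $\theta_k=0$ unless $1/\eta_0\le k\le\eta_0L$. If $\beta+K(\theta)>1+\varepsilon$, then on some path problem no learner secures $(\beta,\theta)$.*

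**Theorem 3** (Exponential law). *Let $u:[0,\infty)\to[0,1]$ be concave, nondecreasing and Lipschitz. Let $Z$ be exponentially distributed with mean one.*

*(a) For $\beta\le\gamma$, Algorithm 1 with suitable inputs secures $(\beta,0)$, and with probability $1-o(1)$ either the sequence is infeasible or*
$$\frac1L\sum_iu(r^i)\ge\mathbb E\,u\big((\gamma-\beta)Z\big)-o(1).$$

*(b) Fix $\beta\in[0,1]$ and $\varepsilon>0$. For all large enough $L$ and all small enough common $\tau$, there are a path problem and a random feasible sequence on which every learner that secures $(\beta,0)$ has, for infinitely many $T$,*
$$\mathbb E\,\frac1L\sum_iu(r^i)\le\mathbb E\,u\big((1-\beta)Z\big)+\varepsilon .$$

For example, take $\gamma=1$, $\beta=0$ and $u(r)=\min\{r,1\}$. The average group can then be given a fraction $1-1/e$ of its threshold, with no credit for overshooting.

We prove the parts (a) here and the parts (b) in Section 4.

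**Lemma 1.** *With probability $1-o(1)$, for each $j\in\{0,1,2\}$ and every lottery $P$,*
$$\sum_tg_t^j(x_t)\ge\alpha_j\sum_tg_t^j(P)-\delta T.\tag{4}$$

*Proof.* Copy $j$ is drawn with a fixed probability $p_j\ge\alpha_j/\gamma$, independently of the past and of $g_t^j$. Let $S_j$ be the set of its rounds. By Azuma's inequality and a union bound, with probability $1-o(1)$ every $x\in\mathcal C$ satisfies
$$\sum_{t\in S_j}g_t^j(x)\ge p_j\sum_tg_t^j(x)-\sqrt{T\ln(|\mathcal C|T)}.$$
Apply Definition 2 to the rounds in $S_j$, padded with zero functions. The other rounds contribute nonnegatively to the left side of (4). ∎

For the rest of the proofs in this section, assume that (4) holds and that $P^\star$ is feasible for (1).

**Lemma 2.** *Let $\varphi(r)=\int_0^rw$. Then*
$$\frac{\alpha_1}L\sum_iw(r^i)\le\frac1L\sum_i\varphi(r^i)+\frac{w(0)}\tau\Big(\delta+\frac1T\Big).\tag{5}$$
*If moreover $w$ is convex, $\int_0^\infty w\le\alpha_1$, and $w(\theta_k)\ge L/k$, then $A_k\ge\theta_k-o(1)$.*

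*Proof.* Since $w$ is nonincreasing and $P^\star$ is feasible,
$$\sum_tw(r_{t-1}^i)\frac{f_t^i(P^\star)}{\tau^iT}\ge w(r^i).$$
Each increment of $r_t^i$ is at most $1/(\tau T)$, so
$$\sum_tw(r_{t-1}^i)(r_t^i-r_{t-1}^i)\le\varphi(r^i)+\frac1{\tau T}\sum_t\big(w(r_{t-1}^i)-w(r_t^i)\big)\le\varphi(r^i)+\frac{w(0)}{\tau T}.$$
Substituting both bounds into (4) with $j=1$ gives (5).

Under the additional assumptions, (5) gives $\sum_iw(r^i)\le(1+o(1))L$. Jensen's inequality for the $k$ lowest levels then gives
$$w(A_k)\le(1+o(1))L/k\le(1+o(1))\,w(\theta_k).$$
A nonnegative, convex, integrable function on $[0,\infty)$ is strictly decreasing wherever it is positive. Hence $A_k\ge\theta_k-o(1)$. ∎

**Lemma 3.** *For every $k$, we have $A_k\ge\alpha_2\tau k/L-o(1)$.*

*Proof.* Fix a group $i$ and let $z_t=a_t^i/a_{t-1}^i-1$. Then $z_t\ge-1/2$ and $|z_t|\le1/(\xi\sqrt T)$. From $z\le\ln(1+z)+z^2$ we get $\sum_tz_t\le\ln(2/\xi)+\xi^{-2}$. Since $\xi\ge T^{-1/8}$,
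$$\sum_t\frac{f_t^i(x_t)}{a_{t-1}^i}\le T+\sqrt T\sum_tz_t\le(1+o(1))T.\tag{6}$$
Summing the update rule and using $a_T^i\ge a_0^i$ gives $\sum_ta_{t-1}^i\le T(\tau^ir^i+\xi)$. By Cauchy–Schwarz and $f_t^i\le1$,
$$\sum_t\frac{f_t^i(P^\star)}{a_{t-1}^i}\ge\frac{\big(\sum_tf_t^i(P^\star)\big)^2}{\sum_ta_{t-1}^i}\ge\frac{\tau T}{r^i+\xi/\tau}.\tag{7}$$
Substitute (6) and (7) into (4) with $j=2$. Since $\delta/\xi=o(1)$,
$$\alpha_2\tau\sum_i\frac1{r^i+\xi/\tau}\le(1+o(1))L.$$
By convexity, the $k$ lowest levels contribute at least $k/(A_k+\xi/\tau)$ to this sum. The claim follows. ∎

*Proof of Theorem 1(a).* Write $\kappa=\kappa_\tau(\theta)$, and let $H\subseteq\mathcal K$ index the terms summed in (2). Use the shares $(\beta,4\kappa,2\kappa)$ and
$$w(r)=\sum_{j\in H:\ \theta_j>0}\frac{2L}j\Big(2-\frac r{\theta_j}\Big)_+ .$$
This function is convex and has integral $4\kappa$. The bound on market share is (4) with $j=0$.

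Fix $k$ with $\theta_k>0$. Let $j$ be the least element of $\mathcal K$ with $j\ge k$, so that $j\le2k$. If $j\in H$, then $w(\theta_k)\ge w(\theta_j)\ge L/k$, and Lemma 2 applies. Otherwise $(L/j)\theta_j\le\kappa/\lceil1/\tau\rceil\le\tau\kappa$. Then $\theta_k\le2\kappa\tau k/L$, and Lemma 3 applies. ∎

*Proof of Theorem 2(a).* Use the shares $(\beta,\int_0^\infty w,0)$ and apply Lemmas 1 and 2. ∎

*Proof of Theorem 3(a).* Let $c=\gamma-\beta$. Use the shares $(\beta,c,0)$ and $w(r)=\mathbb E\,u'(r+cZ)$, where $u'$ is the right derivative. Then $\varphi(r)=\mathbb E\,u(r+cZ)-\mathbb E\,u(cZ)$. Integration by parts gives $c\,w(r)=\mathbb E\,u(r+cZ)-u(r)$. Thus $\varphi(r)-c\,w(r)=u(r)-\mathbb E\,u(cZ)$, and the claim follows from (4) and (5). ∎

**Corollary 1** (Proportional guarantees). *Let $L\ge2$, and let the threshold $\tau\le1/2$ be common. Let $c^\star$ be the supremum of all $c$ such that $\theta_k=ck/L$ can be secured, with $\beta=0$, on every path problem. Then*
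$$c^\star=\Theta\big(\max\{\tau,\,1/\log L\}\big).$$
*If $L\to\infty$ and $\tau\ln L\to0$, then $c^\star=(1+o(1))/\ln L$. In contrast, for any single $k$, the guarantee $A_k\ge k/(2L)$ can be secured.*

*Proof.* Every term in (2) equals $c$, so the first claim follows from Theorem 1.

For the second, take $w(r)=c/r$ on $[c/L,c]$, extend it by its tangents, and truncate it at zero. This function is admissible and has integral $c(\ln L+2)$, so Theorem 2(a) gives the lower bound on $c^\star$. Conversely, keep only the ranks allowed in Theorem 2(b). For each such $k$, an admissible $w$ is at least $L/k$ on $[c(k-1)/L,ck/L]$. Its integral is therefore at least $c(\ln L-O_\varepsilon(1))$, and Theorem 2(b) gives the upper bound.

For a single rank, use $w(r)=(L/k)(2-2Lr/k)_+$, which has integral one. ∎

**Remark 2** (The factor $\gamma$). A reduction that plays only actions proposed by its oracle cannot avoid the factor $\gamma$. Give each path a second copy that earns $\gamma$ times its rewards. Running a no-regret algorithm and always proposing the second copy is a $\gamma$-no-regret oracle. If the reduction secures $(\beta,\theta)$ with $\beta\le\gamma$, then playing the original paths instead secures $(\beta/\gamma,\theta/\gamma)$, to which the parts (b) apply.

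## 4 Lower Bounds

### 4.1 Slot Games

All our instances have a common threshold $\tau\le1/2$ and the following form. The graph is a series of $N$ gadgets, each consisting of parallel *branches*, followed by one final edge. We take $T$ to be a multiple of $2N$.

The first half of the horizon is divided into $N$ equal *slots*. In slot $s$, only gadget $s$ carries rewards. An edge *pays* $z$ to a group if it gives that group reward $2N\tau z$ per round. Using the edge throughout the slot thus raises the group's level by $z$.

The second half is the *ending*. The adversary names a set of *victims*, and the final edge gives reward $2\tau$ per round to every other group. This raises those groups' levels by one, whatever the learner plays. The sequence is therefore feasible whenever a single path pays each victim a total of one in the first half.

In each construction, the first half has the same distribution under all endings. The learner must prepare for all of them with the same play.

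**Lemma 4.** *If $(0,\theta)$ can be weakly secured on every path problem, then $(L/k)\theta_k\le2$ for all $k$.*

*Proof.* Use one slot and $J=\lfloor L/k\rfloor$ disjoint sets of $k$ groups. Branch $j$ pays one to every member of set $j$. The victims are a uniformly random set among these. They share one level, which is at least $r_{(k)}$ and has expectation $1/J\le2k/L$. ∎

### 4.2 The Pipeline

To make prices add up, the adversary must threaten many ranks at the same time and reuse the same groups in every threat. We achieve this by sending the groups through a sequence of stations, all of which operate concurrently.

The parameters are integers $L\ge n\ge d_1>\dots>d_M\ge1$ and a real $D>0$. Groups $0,\dots,n-1$ are *ordinary*, and the remaining groups are *rich*. Define
$$D_m=d_m\lceil D/d_m\rceil,\qquad s_m=D_m+2\sum_{l<m}D_l,\qquad \Delta=2\sum_mD_m,\qquad N=n+\Delta .$$
Note that $D\le D_m\le D+d_m$. Slots are numbered from zero.

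**Classes.** At station $m$, the ordinary groups are divided into $\lfloor n/d_m\rfloor$ *classes* $[ad_m,(a+1)d_m)$. Leftover groups skip the station. For each $b\ge0$, the classes contained in $[bD_m,(b+1)D_m)$ are *open* during the slots $[s_m+bD_m,\ s_m+(b+1)D_m)$.

It follows that the class of group $i$ at station $m$ is open only within
$$\Big[\,i+2\sum_{l<m}D_l,\ \ i+2\sum_{l\le m}D_l\Big)\subseteq[i,\,i+\Delta).\tag{8}$$
In particular, each group finishes one station before it starts the next.

**Marks.** Each class independently *marks* one uniformly random member. A group marked at station $m$ is paid nothing at later stations. A mark is *fresh* if its group was not marked at an earlier station. Each mark fails to be fresh with probability at most $\pi=\sum_m1/d_m$.

**Branches.** A slot has a branch for each station $m$ with open classes. That branch lets the learner choose one member of every open class of station $m$, through a series of bundles of parallel edges. It pays $1/D_m$ to each chosen member not marked at an earlier station. Its total payment is thus at most $1/d_m$. There is also a branch $0$, which pays only rich groups.

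Fix a learner. Let $Q_m$ be the expected time, measured in slots, that it spends on branch $m$ of the current gadget. Then $\sum_{m\ge0}Q_m=N$. Put $\rho_0=0$ and
$$\rho_m=\frac1n\sum_{l=1}^m\frac{Q_l}{d_l}.\tag{9}$$

**Lemma 5.** *Select a set of classes, independently of the marks and of the play, so that selected classes from different stations are never open together. Let the victims be the fresh marks of the selected classes. Then these victims are distinct and the sequence is feasible. If each class of station $m$ is selected with probability at most $q_m$, then*
$$\mathbb E\sum_{i\text{ victim}}r^i\le\sum_mq_m\frac{n\rho_m}{d_m}.\tag{10}$$

*Proof.* Classes of one station are disjoint, and a fresh mark differs from all marks of earlier stations. So the victims are distinct. Consider a path that chooses the mark of each selected class whenever that class is open. Such a path exists by assumption, and it pays each victim $D_m\cdot(1/D_m)=1$.

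Let $r^i_{\le m}$ be the level that group $i$ collects at stations $1,\dots,m$. By (9), $\sum_i\mathbb E\,r^i_{\le m}\le n\rho_m$.

Fix a class $S$ of station $m$. By (8), its mark affects no reward until $S$ has closed, and by then $r^i_{\le m}$ is determined for every $i\in S$. The mark is therefore independent of these values, and
$$\mathbb E\,r^{\mathrm{mark}(S)}_{\le m}=\frac1{d_m}\sum_{i\in S}\mathbb E\,r^i_{\le m}.$$
Summing over the classes of station $m$ gives at most $n\rho_m/d_m$. A victim from station $m$ earns nothing afterwards, so (10) follows. ∎

Below, we pass to a subsequence of horizons along which every $Q_m$ converges, and let $Q_m$ and $\rho_m$ denote the limits. This adds $o(1)$ to (10).

### 4.3 Proof of Theorem 1(b)

Suppose that $(0,\theta)$ can be weakly secured on every path problem. If $\tau>1/12$, then Lemma 4 gives $\kappa_\tau(\theta)\le24$. So assume that $\tau\le1/12$.

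Take any powers of two $k_1<\dots<k_M\le L/64$ with $M\le1/(12\tau)$. Build the pipeline with
$$n=L,\qquad d_m=\lfloor L/(4k_m)\rfloor,\qquad D=L/(2M).$$
Then $d_m\ge2d_{m+1}$ and $d_M\ge16$, so $\pi\le1/8$. Also $\sum_md_m\le L/2$, so $N\le3L$. Per-round rewards are at most $2N\tau/D\le12M\tau\le1$.

Fix $m$ and select all $n_m=\lfloor L/d_m\rfloor\ge4k_m$ classes of station $m$. By Markov's inequality, there are at least $3n_m/4$ victims with probability at least $1/2$. With probability $1-o(1)$, fewer than $k_m$ groups have a level below $\theta_{k_m}-o(1)$. When both events occur, at least $n_m/2$ victims reach that level. Hence (10) gives
$$\frac{n_m}4\,\theta_{k_m}\le\frac{L\rho_m}{d_m}\le2n_m\rho_m .$$
Thus $\theta_{k_m}\le8\rho_m$ for every $m$. Since $L/k_m\le8d_m$,
$$\sum_m\frac L{k_m}\theta_{k_m}\le64\sum_md_m\rho_m=\frac{64}L\sum_{l\ge1}\frac{Q_l}{d_l}\sum_{m\ge l}d_m\le\frac{128N}L\le384 .$$

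At most seven terms of (2) have $k>L/64$, and each is at most two by Lemma 4. The remaining terms can be split into at most $24$ sets of size at most $1/(12\tau)$. Therefore $\kappa_\tau(\theta)\le24\cdot384+14$. ∎

### 4.4 Proof of Theorem 2(b)

Suppose that $(\beta,\theta)$ can be secured on every path problem. We will construct an admissible function from the learner's own allocation of time.

**Parameters.** Let $\eta\le1/100$ be small, and set $\eta_0=\eta^6$. We may assume that $\theta\ne0$, so that $L\ge\eta^{-12}$. Set
$$n=\lfloor(1-\eta)L\rfloor,\qquad d_1=\lfloor\eta^2n\rfloor,\qquad d_{m+1}=\lceil d_m/(1+\eta)\rceil .$$
Stop at the first $M$ with $d_M\le\eta^{-4}$, and let $D=\eta n/M$. For $m<M$ we have $d_{m+1}\le(1-\eta/2)d_m$. Consequently,
$$M\le\frac{3\ln L}\eta,\qquad\sum_md_m\le2\eta n,\qquad\Delta\le6\eta n,\qquad\pi\le\frac2{\eta d_M}\le\eta^2 .$$
In every slot, branch $0$ pays $1/(\eta^2N)$ to each rich group. Per-round rewards are at most $12\tau\eta^{-2}\ln L\le1$.

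**The price of market share.** Consider the ending with no victims. The path that always takes branch $0$ is feasible, and its levels sum to at least $V=(L-n)/\eta^2\ge L/\eta$. The learner's levels sum in expectation to at most $VQ_0/N+N+L$, and $N+L\le3L$. Hence $\beta\le Q_0/N+3\eta$.

Define $w_0(r)=d_m$ for $r\in[\rho_{m-1},\rho_m)$, and $w_0(r)=0$ for $r\ge\rho_M$. By (9),
$$\int_0^\infty w_0=\frac{N-Q_0}n\le(1+6\eta)(1-\beta+3\eta).\tag{11}$$
Let $w_1$ be the greatest convex minorant of $w_0$ on $[0,\infty)$. It is nonnegative and bounded, and hence nonincreasing.

**Claim.** *If $\theta_k>0$ and $w_1(y)<(1-20\eta)n/k$, then $\theta_k\le(1+6\eta)y$.*

*Proof.* Write $x=n/k$. The restriction on $k$ gives $x\le\eta d_1$ and $d_M\le\eta x$.

In one dimension, the convex minorant is an infimum over mixtures of two points. So there are $y_1,y_2\ge0$ and weights $\lambda_1,\lambda_2\ge0$ with sum one such that
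$$\sum_j\lambda_jy_j=y,\qquad\sum_j\lambda_jw_0(y_j)<(1-20\eta)x .$$
Let $m_j=\max\{m:\rho_m\le y_j\}$. Discard every index $j$ with $m_j=0$. Such an index has $w_0(y_j)=d_1$, so the discarded weight is at most $x/d_1\le\eta$. The remaining indices satisfy
$$d_{m_j}\le(1+\eta)w_0(y_j)+d_M .$$
Put $k'=(1+4\eta)k$ and $\ell_j=k'\lambda_jd_{m_j}$. Then
$$\sum_j\ell_j\le(1+4\eta)\big((1+\eta)(1-20\eta)+\eta\big)n\le n-2\Delta .$$

Place the ordinary groups at the integer points of a circle of length $n$. Lay out half-open arcs of lengths $\ell_j$, separated on both sides by gaps of at least $\Delta$, and rotate them together uniformly at random. Select each class of station $m_j$ whose first member lies in arc $j$.

By (8), classes selected through different arcs are never open together, so Lemma 5 applies. Arc $j$ selects a given class of station $m_j$ with probability $\ell_j/n$. Therefore
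$$\mathbb E\sum_{i\text{ victim}}r^i\le k'\sum_j\lambda_j\rho_{m_j}+o(1)\le k'y+o(1).\tag{12}$$

It remains to count the victims. The first members of the classes of station $m$ are spaced $d_m$ apart on the circle, except for one gap shorter than $2d_m$. So arc $j$ selects at least $\ell_j/d_{m_j}-2$ classes, and at least $(1-\eta)k'-4$ classes are selected in total.

Since $\pi\le\eta^2$, with probability at least $1-\eta$ a fraction at least $1-\eta$ of their marks are fresh. In that event the number of victims is at least
$$(1-\eta)\big((1-\eta)k'-4\big)\ge k,$$
and their levels sum to at least $kA_k$. Comparing with (12) gives $(1-\eta)k\theta_k\le k'y$, which proves the claim. ∎

By the claim, $w_1\big(\theta_k/(1+7\eta)\big)\ge(1-20\eta)n/k$ whenever $\theta_k>0$. Hence
$$w(r)=\frac L{(1-20\eta)n}\,w_1\Big(\frac r{1+7\eta}\Big)$$
is admissible for $\theta$. By (11), its integral is at most $1-\beta+O(\eta)$. Choosing $\eta$ small enough gives $\beta+K(\theta)\le1+\varepsilon$. ∎

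### 4.5 Proof of Theorem 3(b)

Fix a large integer $J$, and let $\tau\le1/(2J^3)$. Form $J$ disjoint sets of $\lfloor L/(J+1)\rfloor$ groups, and call the remaining groups rich. The fraction of rich groups is between $1/(J+1)$ and $1/(J+1)+J/L$.

There are $J$ slots. The sets retire in uniformly random order, one after each slot. Until a set retires, its branch pays one to each of its members. Let $c=1-\beta$, and define
$$h_j=\sum_{l\le j}\frac1{J-l+1},\qquad\omega_l=\frac1{J-l+1}\sum_{j\ge l}u'(ch_j),\qquad\Omega=\sum_l\omega_l\le Ju'(0).$$
In slot $l$, branch $0$ pays $J^2\omega_l/\Omega$ to each rich group, or nothing if $\Omega=0$. All per-round rewards are at most one. Let $p_l$ be the expected fraction of slot $l$ that the learner spends off branch $0$.

First consider the ending with no victims. Always taking branch $0$ is feasible. The other branches and the ending add at most $2L$ to the learner's total level. Securing market share $\beta$ therefore requires
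$$\sum_l\omega_l(p_l-c)\le\frac{2(J+1)}{J^2}\,\Omega+o(1).\tag{13}$$
This inequality is trivial if $\Omega=0$.

Now let all non-rich groups be victims. This ending is feasible, because one path serves each set in its last slot. Let $y_j$ be the common level of the set that retires after slot $j$. During any slot $l\le j$, that set is conditionally uniform among the $J-l+1$ sets that remain. Hence $\mathbb E\,y_j\le\sum_{l\le j}p_l/(J-l+1)$.

Bounding $u$ by its tangent at $ch_j$ gives
$$\frac1J\sum_j\mathbb E\,u(y_j)\le\frac1J\sum_ju(ch_j)+\frac1J\sum_l\omega_l(p_l-c).$$
By (13), the last term is at most $O(u'(0)/J)+o(1)$. For $j<J$ we have $h_j\le-\ln(1-j/J)$. Comparing with an integral, the first term on the right is at most $\mathbb E\,u(cZ)+1/J$. The rich groups add at most $1/J+J/L$ to the average utility. Taking $J$ large, and then $L$ large, completes the proof. ∎

## 5 Discussion

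Against an adversary, fairness has to be divided among ranks. With small thresholds, a platform that protects its few worst-off groups has less to promise to larger minorities and less market share. In the regime of Theorem 2(b), a single convex priority function matches, up to $1+o(1)$, every guarantee that can be secured on all path problems.

Three questions remain open. First, Theorem 1 determines the attainable profiles only up to a constant, which we have not optimized. We do not know the exact frontier for bounded ranks, for several ranks proportional to $L$, or for constant thresholds. Second, our lower bounds assume a common threshold of at most $1/2$, and larger or unequal thresholds may allow stronger guarantees. Third, Remark 2 covers only reductions that play their oracle's proposals. An algorithm that exploits submodularity directly might lose less than the factor $1-1/e$.

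## References

[Banerjee *et al.*, 2022] S. Banerjee, V. Gkatzelis, S. Hossain, B. Jin, E. Micha, and N. Shah. Proportionally fair online allocation of public goods with predictions. arXiv:2209.15305, 2022.

[Banerjee *et al.*, 2026] S. Banerjee, R. N. Deo-Campo Vuong, and R. Kleinberg. Water-filling is universally minimax optimal. arXiv:2603.26893, 2026.

[Castiglioni *et al.*, 2022] M. Castiglioni, A. Celli, A. Marchesi, G. Romano, and N. Gatti. A unifying framework for online optimization with long-term constraints. In *NeurIPS*, 2022.

[Devanur and Jain, 2012] N. R. Devanur and K. Jain. Online matching with concave returns. In *STOC*, 2012.

[Do *et al.*, 2022] V. Do, M. Hervouin, J. Lang, and P. Skowron. Online approval committee elections. In *IJCAI*, 2022.

[Goel *et al.*, 2005] A. Goel, A. Meyerson, and S. Plotkin. Approximate majorization and fair online load balancing. *ACM Transactions on Algorithms*, 1(2), 2005.

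[Golrezaei *et al.*, 2024] N. Golrezaei, R. Niazadeh, K. K. Patel, and F. Susan. Online combinatorial optimization with group fairness constraints. In *IJCAI*, 2024.

[György *et al.*, 2007] A. György, T. Linder, G. Lugosi, and G. Ottucsák. The on-line shortest path problem under partial monitoring. *JMLR*, 8, 2007.

[Immorlica *et al.*, 2019] N. Immorlica, K. A. Sankararaman, R. Schapire, and A. Slivkins. Adversarial bandits with knapsacks. In *FOCS*, 2019.

[Karp *et al.*, 1990] R. M. Karp, U. V. Vazirani, and V. V. Vazirani. An optimal algorithm for on-line bipartite matching. In *STOC*, 1990.

[Kesselheim and Singla, 2020] T. Kesselheim and S. Singla. Online learning with vector costs and bandits with knapsacks. In *COLT*, 2020.

[Kushner and Whiting, 2004] H. J. Kushner and P. A. Whiting. Convergence of proportional-fair sharing algorithms under general conditions. *IEEE Transactions on Wireless Communications*, 3(4), 2004.

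[Mannor *et al.*, 2009] S. Mannor, J. N. Tsitsiklis, and J. Y. Yu. Online learning with sample path constraints. *JMLR*, 10:569–590, 2009.

[Mehta *et al.*, 2007] A. Mehta, A. Saberi, U. Vazirani, and V. Vazirani. AdWords and generalized online matching. *Journal of the ACM*, 54(5), 2007.

[Si Salem *et al.*, 2022] T. Si Salem, G. Iosifidis, and G. Neglia. Enabling long-term fairness in dynamic resource allocation. arXiv:2208.05898, 2022.

[Sinha *et al.*, 2023] A. Sinha, A. Joshi, R. Bhattacharjee, C. Musco, and M. Hajiesmaili. No-regret algorithms for fair resource allocation. In *NeurIPS*, 2023.

[Stradi *et al.*, 2026] F. E. Stradi, K. Kalupahana, M. Castiglioni, A. Marchesi, and N. Gatti. Truly adapting to adversarial constraints in constrained MABs. In *COLT*, 2026.

[Streeter and Golovin, 2008] M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. In *NeurIPS*, 2008.

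[Takimoto and Warmuth, 2003] E. Takimoto and M. K. Warmuth. Path kernels and multiplicative updates. *JMLR*, 4, 2003.
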